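\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PL}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{On the Exact Condition Number Threshold for Polyak--{\L}ojasiewicz Functions and Applications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xia et al.\ extended their analysis of a decentralized projected subgradient method to smooth objectives that satisfy the Polyak--{\L}ojasiewicz (PL) inequality. How far such an extension can go depends on whether the negative gradient of a PL function points toward its minimizer $x^*$. For smooth PL functions with a unique minimizer and condition number $\kappa\in(1,7]$, we determine the least possible value of $\ip{\nabla f(x)}{x-x^*}$ given the optimality gap and the squared gradient norm, whenever their ratio is not at an endpoint of its range. The bound holds in every dimension and is attained in the plane. It identifies the exact constant $\kappa^*=5.63\ldots$, defined through a scalar differential equation, below which all such functions satisfy the restricted secant inequality. The best published range known to us is $\kappa<2$. As an application, suppose that the unique minimizer is feasible. Below $\kappa^*$, the method of Xia et al.\ converges under stated conditions on the weights and step sizes. Above $\kappa^*$, it can fail for all weights and step sizes, and every algorithm that queries only feasible points needs exponentially many queries in the dimension.
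\end{abstract}

\section{Introduction}
Agents in a network often minimize a sum of private objectives while keeping their iterates in a common convex set. Since many objectives in learning are not convex, convexity is commonly replaced by the PL inequality, which gives linear convergence of unconstrained gradient descent \cite{polyak,kns}.

Xia et al.\ \cite{xia} apply their results on infinite products of stochastic matrices $A(k)$ to the unbalanced distributed projected subgradient (UDPSG) method
\begin{equation}\label{eq:udpsg}
x_{i,k+1}=\mathcal{P}_{\mathcal X}\Big[\sum_{j=1}^n A_{ij}(k)x_{j,k}-\alpha_k\frac{\nabla f_i(x_{i,k})}{A_{ii}(k)}\Big].
\end{equation}
In \cite[Sec.~IV-B]{xia}, they state that it reaches the global minimum when each $f_i$, or only $\sum_i f_i$, is smooth and PL. They also state that sums of PL functions are PL. Neither statement restricts the condition number.

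The PL inequality controls function values, whereas projection and averaging control distances. Both statements therefore depend on the sign of $\ip{\nabla f(x)}{x-x^*}$. This sign is known to be positive for well conditioned PL functions \cite{adz}, and it can fail to be positive in general \cite{hermant}. We ask for the exact worst case. Our contributions are as follows.
\begin{itemize}
\item For $L$-smooth, $\mu$-PL functions with a unique minimizer and $\kappa=L/\mu\in(1,7]$, we give the best possible lower bound on $L\ip{\nabla f(x)}{x-x^*}/\|\nabla f(x)\|^2$ for each value of $2L(f(x)-f^*)/\|\nabla f(x)\|^2$ in $(1,\kappa)$ (Theorem~\ref{thm:sharp}). The extremal functions are planar and are built from an arc of an epicycloid.
\item We deduce the exact condition number $\kappa^*$ at which such functions cease to satisfy the restricted secant inequality (Theorem~\ref{thm:threshold}), and we prove $5.63<\kappa^*<5.64$. The same constant decides whether sums of PL functions with a common unique minimizer must be PL.
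\item We show that $\kappa^*$ is the limit of the PL results of \cite{xia} when the minimizer is unique and feasible. Below it, UDPSG converges under Assumptions~\ref{asp:basic} and~\ref{asp:net}. Above it, an exponential lower bound holds for all randomized algorithms whose queries lie in $\mathcal X=[-1,1]^d$, the set used in the simulations of \cite{xia}.
\end{itemize}

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:theory} proves the sharp inequality, and Section~\ref{sec:app} applies it. Section~\ref{sec:num} evaluates the threshold, and Section~\ref{sec:concl} concludes.

\section{Related Works}\label{sec:related}
The restricted secant inequality (RSI) requires $\ip{\nabla f(x)}{x-x^*}\ge\nu\|x-x^*\|^2$ for some $\nu>0$. For smooth functions, RSI implies PL, which implies quadratic growth \cite{kns}. The closest converse is due to Abbaszadehpeivasti, de Klerk and Zamani \cite[Thm.~6]{adz}, whose result gives RSI for smooth PL functions with $\kappa<2$. Refined two-point inequalities for PL functions appear in \cite{rht,exact}, and \cite{exact} mentions interpolation conditions for the class as future work. Theorem~\ref{thm:sharp} gives a relation between one point and the minimizer that admits no further refinement.

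On the negative side, Hermant \cite{hermant} exhibits a planar PL function with a unique minimizer that violates an acute angle condition. Madden, Dall'Anese and Becker \cite[App.~E]{mdb} give a PL function on which projected gradient flow is trapped. Positive results under constraints usually assume a proximal PL inequality instead \cite{kns}. The lower bounds of \cite{yfl,bll} concern unconstrained problems and are logarithmic in the accuracy.

Several of our tools are borrowed. Lemma~\ref{lem:transform} describes the inf- and sup-convolutions of Lasry and Lions \cite{ll}. Lemma~\ref{lem:flow} is the usual gradient flow proof of quadratic growth \cite{kns}. Inequality \eqref{eq:sep} comes from the smooth interpolation inequality of \cite{thg}. Lemma~\ref{lem:arm} is in the spirit of Cauchy's arm lemma and Connelly's energy method \cite{connelly}, and it completes a square as in Picone's identity. Hiding a direction by concentration of measure goes back to \cite{ny}.

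\section{Theoretical Results on Polyak--{\L}ojasiewicz Functions}\label{sec:theory}

\begin{definition}
For $0<\mu\le L$, the class $\PL(L,\mu)$ consists of the functions $f:\R^d\to\R$, in any dimension, with $\min f=0$, an $L$-Lipschitz gradient, and $\|\nabla f\|^2\ge2\mu f$ everywhere. Its condition number is $\kappa=L/\mu$.
\end{definition}

Smoothness gives $\|\nabla f\|^2\le2Lf$. Hence, away from the minimizers,
\[
\varrho(x)=\frac{2Lf(x)}{\|\nabla f(x)\|^2}\in[1,\kappa].
\]
If $L$ is increased and $\mu$ is decreased, however slightly, then $1<\varrho<\kappa$ at all such points. The class is invariant under isometries and under the rescaling $f\mapsto R^2f(\cdot/R)$. Throughout, we write
\[
m=\sqrt{(\kappa-1)/2},\qquad q=\sqrt{(\kappa+1)/2},\qquad\text{so that } q^2=m^2+1 .
\]

\subsection{Two Curves and a Comparison Lemma}

\begin{lemma}\label{lem:transform}
Let $f\in\PL(L,\mu)$ and $|t|L<1$. The map $T(x)=x+t\nabla f(x)$ is a bijection of $\R^d$. The function defined by $f_t(T(x))=f(x)+\frac t2\|\nabla f(x)\|^2$ has the same minimizers as $f$, and
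\[
\nabla f_t(T(x))=\nabla f(x),\qquad f_t\in\PL\Big(\frac{L}{1-|t|L},\frac{\mu}{1+t\mu}\Big).
\]
\end{lemma}
\begin{proof}
By the contraction principle, $T$ has an inverse with Lipschitz constant $(1-|t|L)^{-1}$. Writing $g_x=\nabla f(x)$, we have
\[
f_t(Ty)-f_t(Tx)-\ip{g_x}{Ty-Tx}=f(y)-f(x)-\ip{g_x}{y-x}+\tfrac t2\|g_y-g_x\|^2=O(\|Ty-Tx\|^2).
\]
This gives the gradient and its Lipschitz constant. The other claims follow from $(L^{-1}+t)\|g_x\|^2\le2f_t(Tx)\le(\mu^{-1}+t)\|g_x\|^2$.
\end{proof}

\begin{lemma}\label{lem:flow}
Let $f\in\PL(L,\mu)$ and $f(x)>0$. There is a $(2\mu)^{-1/2}$-Lipschitz curve $z:[0,\infty)\to\R^d$ through $x$ with $4f(z(t))=t^2$. In particular, the minimizer $z(0)$ satisfies $\|x-z(0)\|\le\|\nabla f(x)\|/\mu$.
\end{lemma}
\begin{proof}
Solve $z'=t\nabla f(z)/(2\|\nabla f(z)\|^2)$ with $z(2\sqrt{f(x)})=x$. Along the solution $4f(z)=t^2$, so the PL inequality gives $\|z'\|\le(2\mu)^{-1/2}$. The solution therefore exists on $(0,\infty)$ and extends to $t=0$. Finally, $\|x-z(0)\|\le\sqrt{2f(x)/\mu}\le\|\nabla f(x)\|/\mu$.
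\end{proof}

The next lemma replaces the function by two curves of bounded speed that must stay apart.

\begin{lemma}\label{lem:curves}
Let $f\in\PL(1,1/\kappa)$ and $g=\nabla f(x)\ne0$. Put $w_0=(4f(x)-2\|g\|^2)^{1/2}$ and $v_0=(4f(x)+2\|g\|^2)^{1/2}$. There are an $m$-Lipschitz curve $\hat b$ and a $q$-Lipschitz curve $\hat p$ on $[0,\infty)$ such that $\hat b(w_0)=x-g$, $\hat p(v_0)=x+g$, the point $\hat b(0)$ minimizes $f$, and
\begin{equation}\label{eq:sep}
\|\hat p(v)-\hat b(w)\|^2\ge v^2-w^2\qquad\text{for all } v,w\ge0 .
\end{equation}
\end{lemma}
\begin{proof}
Suppose first that $\nabla f$ has a Lipschitz constant less than $1$. Apply Lemma~\ref{lem:flow} to $f_{-1}$ at $x-g$ to get $\hat b$, and to $f_1$ at $x+g$ to get $\hat p$. The PL constants are $1/(\kappa-1)$ and $1/(\kappa+1)$, which give the speeds $m$ and $q$. After completing squares, the quadratic lower and upper bounds of a $1$-smooth function read
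\[
f_1(P)-\tfrac12\|y-P\|^2\le f(y)\le f_{-1}(B)+\tfrac12\|y-B\|^2\qquad\text{for all } y,P,B .
\]
Taking $P=\hat p(v)$, $B=\hat b(w)$ and $y=(P+B)/2$ gives \eqref{eq:sep}.

In general, apply this to $\ell f$ and let $\ell\uparrow1$. By the Arzel\`a--Ascoli theorem, a subsequence of the curves converges locally uniformly, and all the stated properties pass to the limit.
\end{proof}

We will compare these curves with planar ones. We identify a plane in $\R^d$ with $\mathbb C$, so that $iu$ is the left normal of a unit vector $u$ in that plane.

\begin{lemma}\label{lem:arm}
Let $\mathcal A\subset\mathbb C$ be a line. Let $z:[0,T]\to\mathbb C$ be a unit speed curve with Lipschitz tangent $u=z'$, such that $z(0)\in\mathcal A$ and $z(t)\notin\mathcal A$ for $t>0$. Let $o:[0,T]\to\mathcal A$ be continuous. Assume that $z$ turns left and has $o$ strictly on its left:
\[
\ip{u'}{iu}\ge0\ \text{ almost everywhere},\qquad \ip{o-z}{iu}>0\ \text{ on }[0,T].
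\]
Let $\hat z:[0,T]\to\R^d$ be $1$-Lipschitz, with $\hat z(0)=z(0)$ and $\|\hat z-o\|\ge\|z-o\|$ on $[0,T]$. Fix $t>0$, and let $\xi$ be a nonnegative combination of $u(t)$ and $o(t)-z(t)$.
\begin{enumerate}[label=(\alph*)]
\item If $\xi$ is parallel to $\mathcal A$, then $\ip{\hat z(t)}{\xi}\le\ip{z(t)}{\xi}$.
\item If $\xi=z(t)-a$ with $a\in\mathcal A$, then $\|\hat z(t)-a\|\le\|z(t)-a\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $e\in\mathbb C$ be the unit normal of $\mathcal A$ on the side of the curve. Put $y=\operatorname{dist}(z,\mathcal A)$ and $\Delta=\hat z-z$. For $t>0$, define the linear form
\[
Q(\xi)=2\ip{\Delta}{\xi}+\frac{\ip{\xi}{e}}{y}\|\Delta\|^2 .
\]
For $a\in\mathcal A$ we have $Q(z-a)=\|\hat z-a\|^2-\|z-a\|^2$. In particular $Q(o-z)\le0$. Both claims say that $Q(\xi)\le0$, so it suffices to show that $E=Q(u)\le0$.

Since $\|u+\Delta'\|\le1$, we have $2\ip{\Delta'}{u}\le-\|\Delta'\|^2$. Using $y'=\ip ue$, we obtain almost everywhere
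\[
E'=2\ip{\Delta'}{u}+\frac{2y'}{y}\ip{\Delta}{\Delta'}-\frac{y'^2}{y^2}\|\Delta\|^2+Q(u')
\le-\Big\|\Delta'-\frac{y'}{y}\Delta\Big\|^2+Q(u').
\]
By the hypotheses, $u'=\alpha u+\lambda(o-z)$ with $\lambda\ge0$ and $\alpha$ bounded. Thus $E'\le\alpha E$. Both $z(0)$ and $o(0)$ lie on $\mathcal A$, so $u(0)$ is not parallel to $\mathcal A$, and $y'(0)>0$. As $\|\Delta(t)\|\le2t$, it follows that $E(t)\to0$ as $t\downarrow0$. Gr\"onwall's inequality gives $E\le0$.
\end{proof}

\subsection{The Extremal Pair of Curves}\label{sec:pair}
The extremal curve $b$ has up to two phases. In the first, it winds around a fixed point $p_0$ as tightly as \eqref{eq:sep} permits, tracing an epicycloid. In the second, it is held back by the moving curve $p$, which itself winds around the starting point of $b$.

Fix $\kappa\in(1,7]$, so that $1<q\le2$, and fix $\phi_0\in(0,\pi/2)$. For $\phi\in[0,\phi_0]$, write $s=\sin\phi$, $c=\cos\phi$, and
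\[
\Theta(\phi)=q\phi-\arctan\frac{\tan\phi}{q},\qquad \delta(\phi)=\arctan(mc),\qquad J=\Theta+\delta .
\]
Using $1+m^2c^2=(q-ms)(q+ms)$, we find
\begin{equation}\label{eq:J}
\Theta'=\frac{qm^2c^2}{1+m^2c^2},\qquad J'=\frac{m(m-qs)}{q-ms}.
\end{equation}
Hence $\Theta$ increases, and $0<\Theta(\phi_0)<(q-1)\pi/2\le\pi/2$. The function $J$ increases while $s<m/q$ and decreases afterwards.

Put $j_0=\Theta(\phi_0)-\delta(\phi_0)$, which is less than $J(\phi_0)$. If $j_0\le J(0)=\arctan m$, set $\phi_1=0$. Otherwise let $\phi_1$ be the unique root of $J(\phi_1)=j_0$ in $(0,\phi_0)$; it satisfies $\sin\phi_1<m/q$. In both cases $J\ge j_0$ on $[\phi_1,\phi_0]$.

\begin{definition}\label{def:pair}
Let $\tanh\tau_0=\cos\phi_0$. In the \emph{first phase}, $\phi_1\le\phi\le\phi_0$, set $\tau=\tau_0$ and $\psi=m\tau_0+j_0-J(\phi)$. In the \emph{second phase}, $0\le\phi<\phi_1$, set $\psi=m\tau$, where
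\begin{equation}\label{eq:ode}
\frac{d\tau}{d\phi}=-\frac{m-q\sin\phi}{q-m\sin\phi+q\cos\phi\tanh\tau},\qquad \tau(\phi_1)=\tau_0 .
\end{equation}
In both phases, define
\begin{align*}
p(\tau)&=e^{im\tau}\Big(\sinh\tau+\frac im\cosh\tau\Big), & v(\tau)&=\frac qm\cosh\tau,\\
b(\phi)&=p(\tau)+e^{i\psi}\Big(c-\frac im\Big)\cosh\tau, & w(\phi)&=s\cosh\tau .
\end{align*}
With $p_0=p(\tau_0)$ and $b_*=b(0)$, put
\[
S_\kappa(\phi_0)=1-2\re(b_*/p_0).
\]
\end{definition}

As $\phi$ decreases from $\phi_1$, the solution of \eqref{eq:ode} increases and the denominator stays above $q-m$. So the solution exists down to $\phi=0$. We write $\tau_*=\tau(0)$ and
\[
\Lambda=\arg p_0=m\tau_0+\pi/2-\delta(\phi_0).
\]
The curve $b$ is always traversed in the direction of decreasing $\phi$.

\begin{lemma}\label{lem:pair}
Let $u(\phi)=e^{i\psi}\,\dfrac{c+i(m-qs)}{q-ms}$, which is a unit vector.
\begin{enumerate}[label=(\alph*)]
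\item We have $|p|^2=v^2-1$, $|p-b|^2=v^2-w^2$, and $dp/dv=q\,ie^{im\tau}$.
\item We have $b(\phi_0)=0$, $w(\phi_0)=1$ and $w(0)=0$, and $w'$ is bounded below by a positive constant. In each phase,
\[
b'=-mw'u,\qquad p-b=\frac{\cosh\tau}{m}(iqc-s)\,u,\qquad 0<-(\arg u)'\le q .
\]
\item For $\phi<\phi_0$, we have $\arg b\in(\Lambda-\pi,m\tau_0]$ in the first phase and $\arg b=m\tau\in(m\tau_0,\Lambda)$ in the second. For $\tau_0<\tau\le\tau_*$, we have $\arg p(\tau)\in(\Lambda,\Lambda+\pi/2)$.
\item We have $\Lambda-\pi/2<\arg u(0)<\Lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a), the endpoint values and the formula for $p-b$ follow by substitution, using $q^2=m^2+1$ and $\cosh\tau_0=1/\sin\phi_0$.

\textbf{Proof of Part (b)}: In the first phase $w'=c\cosh\tau_0$, and \eqref{eq:J} gives
\[
b'=-e^{i\psi}\,(s+J'/m+icJ')\cosh\tau_0=-mw'u .
\]
In the second phase $b=re^{im\tau}$ with $r=\sinh\tau+c\cosh\tau$. Let $N$ be the denominator in \eqref{eq:ode}. Then $r'=-mcr/N$ and $w'=(q-ms)r/N$, so again $b'=e^{im\tau}(r'+imr\tau')=-mw'u$. In both phases $-(\arg u)'=-\psi'+1/(q-ms)$. Here $-\psi'=J'$ in the first phase and $0<-\psi'\le J'$ in the second. Since $J'+1/(q-ms)=q$, the last claim follows.

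\textbf{Proof of Part (d)}: Integrating $-\psi'\le J'$ gives
\[
\arg u(0)=\psi(0)+\arctan m\le m\tau_0+j_0=\Lambda-\pi/2+\Theta(\phi_0)<\Lambda .
\]
If $\phi_1=0$, the first inequality is an equality, which gives the lower bound. Otherwise $\arg u(0)>m\tau_*>m\tau_0>\Lambda-\pi/2$.

\textbf{Proof of Part (c)}: The second phase is covered by $b=re^{im\tau}$ and $m\tau_*<\arg u(0)<\Lambda$. In the first phase,
\begin{equation}\label{eq:argb}
\arg(b-p_0)=\psi-\pi/2+\delta(\phi)=\Lambda-\pi+\Theta(\phi_0)-\Theta(\phi).
\end{equation}
So $b$ lies strictly to the right of the line directed from $0$ to $p_0$, that is, $\arg b\in(\Lambda-\pi,\Lambda)$. Moreover,
\[
\im(be^{-im\tau_0})=\frac{\cosh\tau_0}{m}\Big(1-\frac{\cos(j_0-\Theta(\phi))}{\cos\delta(\phi)}\Big)\le0,
\]
because $-\delta(\phi)\le-\delta(\phi_0)\le j_0-\Theta(\phi)\le\delta(\phi)$. Hence $\arg b\le m\tau_0$. Finally, $\arg p$ increases strictly since $\im(\bar p\,dp/dv)=q\sinh\tau>0$, and $\arg p<m\tau+\pi/2<\Lambda+\pi/2$.
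\end{proof}

\subsection{The Sharp Inequality}

\begin{theorem}\label{thm:sharp}
Let $\kappa=L/\mu\in(1,7]$ and $\varrho\in(1,\kappa)$. Define $\phi_0\in(0,\pi/2)$ by
\[
\sin^2\phi_0=\frac{(\kappa+1)(\varrho-1)}{(\kappa-1)(\varrho+1)} .
\]
\begin{enumerate}[label=(\alph*)]
\item If $f\in\PL(L,\mu)$ has a unique minimizer $x^*$ and $\varrho(x)=\varrho$, then
\begin{equation}\label{eq:main}
\ip{\nabla f(x)}{x-x^*}\ge\frac{S_\kappa(\phi_0)}{L}\|\nabla f(x)\|^2 .
\end{equation}
\item There are a function $F\in\PL(L,\mu)$ on $\R^2$ with a unique minimizer, and a point $x$ with $\varrho(x)=\varrho$, for which \eqref{eq:main} is an equality.
\end{enumerate}
\end{theorem}
\begin{proof}
Dividing by $L$, we may assume $L=1$.

\textbf{Proof of Part (a)}: Take the curves of Lemma~\ref{lem:curves}, regarded as curves in $\R^2$ if $d=1$. Rescale and translate so that $w_0=1$ and $x-g=0$. Since $w_0^2/v_0^2=(\varrho-1)/(\varrho+1)$, we have $v_0=v(\tau_0)$ and $4\|g\|^2=v_0^2-1=|p_0|^2$. We may therefore identify a plane through $0$ and $g$ with $\mathbb C$ so that $x=g=p_0/2$. Then $\hat b(1)=0$, $\hat b(0)=x^*$ and $\hat p(v_0)=p_0$. Let $\mathcal A=\R p_0$.

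In the first phase, put $o(\phi)=p_0$. In the second phase, $p$ and $b$ lie on opposite sides of $\mathcal A$ by Lemma~\ref{lem:pair}(c), and we let $o(\phi)$ be the point where the segment $[p,b]$ meets $\mathcal A$. The function $o$ is continuous. We claim that, with $\tau=\tau(\phi)$,
\begin{equation}\label{eq:step1}
\|\hat p(v(\tau))-o(\phi)\|\le|p(\tau)-o(\phi)| .
\end{equation}
In the first phase, both sides vanish. For the second, apply Lemma~\ref{lem:arm} to $p$ and $\hat p$, parametrized by $t=q(v-v_0)$, with the constant center $0$. The tangent $ie^{im\tau}$ turns left, and $0$ lies on its left at distance $\sinh\tau$. By \eqref{eq:sep} with $w=1$, we have $\|\hat p(v)\|^2\ge v^2-1=|p|^2$. The vector $p-o(\phi)$ is a positive multiple of
\[
p-b=\frac{c}{\tanh\tau}\,(-p)+\frac{\cosh\tau}{m}\Big(1+\frac{c}{\tanh\tau}\Big)\,ie^{im\tau}.
\]
Both coefficients are positive, so Lemma~\ref{lem:arm}(b) gives \eqref{eq:step1}.

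By \eqref{eq:sep}, \eqref{eq:step1} and Lemma~\ref{lem:pair}(a), for every $\phi$,
\[
\|\hat b(w)-o\|\ge\|\hat b(w)-\hat p(v)\|-\|\hat p(v)-o\|\ge|b-p|-|p-o|=|b-o| .
\]
Now apply Lemma~\ref{lem:arm} to $b$ and $\hat b$, parametrized by $t=m(1-w)$, with the centers $o(\phi)$. Its hypotheses hold by Lemma~\ref{lem:pair}(b) and (c), because $o-b$ is a positive multiple of $p-b$. At $\phi=0$, the vector $o-b$ is a positive multiple of $iu(0)$. By Lemma~\ref{lem:pair}(d), $p_0$ is a nonnegative combination of $u(0)$ and $iu(0)$. Lemma~\ref{lem:arm}(a) gives $\ip{x^*}{p_0}\le\ip{b_*}{p_0}$. Therefore
\[
\ip{g}{x-x^*}\ge\tfrac14|p_0|^2-\tfrac12\ip{p_0}{b_*}=S_\kappa(\phi_0)\|g\|^2 .
\]

\textbf{Proof of Part (b)}: The arc $b$ turns strictly left through an angle of at most $q\phi_0<\pi$. Its convex hull $Z$ is therefore bounded by the arc and the chord $[0,b_*]$, and $Z$ is the union of the chords $[0,b(\phi)]$. Define
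\[
h(z)=\max_{\tau_0\le\tau\le\tau_*}\ip{z}{p(\tau)},\qquad G(z)=1+2h(z)-|z|^2,\qquad
F(x)=\min_{z\in Z}\Big\{\tfrac14G(z)+\tfrac12|x-z|^2\Big\}.
\]
The function $\frac12|x|^2-F(x)$ is the convex conjugate of the $\frac12$-strongly convex function $\frac14+\frac12h+\frac14|z|^2$ restricted to $Z$. It is thus convex with a $2$-Lipschitz gradient, and so $\nabla F$ is $1$-Lipschitz. Let $N_Z(z)$ denote the normal cone. A point $z\in Z$ attains the minimum for $x$ exactly when
\begin{equation}\label{eq:opt}
x=\tfrac12(z+\bar p+\nu)\quad\text{for some }\bar p\in\partial h(z),\ \nu\in N_Z(z).
\end{equation}
Here and in the rest of this proof, $\bar p$ denotes a subgradient, not a conjugate. In that case $\nabla F(x)=x-z$ and $F(x)=\frac14G(z)+\frac12|\nabla F(x)|^2$. The PL inequality with $\mu=1/\kappa$ thus reduces to
\begin{equation}\label{eq:need}
G(z)\le m^2|z-\bar p-\nu|^2\qquad\text{for all } z\in Z,\ \bar p\in\partial h(z),\ \nu\in N_Z(z).
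\end{equation}

Let $z=\lambda b(\phi)$ with $0<\lambda\le1$ and $\phi<\phi_0$. The derivative of $\ip{z}{p(\tau)}$ in $\tau$ has the sign of $\sin(\arg z-m\tau)$. By Lemma~\ref{lem:pair}(c), the maximum defining $h(z)$ is attained only at $\tau=\tau(\phi)$. Hence $\bar p=p(\tau(\phi))$ and $G(z)=v^2-|z-\bar p|^2$. In particular $G(b(\phi))=w(\phi)^2$. Along each chord $G$ is concave, and $G(0)=1$. So $G\ge0$ on $Z$, with equality only at $b_*$. It follows that $\min F=0$ and that $b_*$ is the only minimizer. We now check \eqref{eq:need} in three cases.

\emph{Case 1: $z=b(\phi)$ with $\phi<\phi_0$.} For $\phi=0$ we have $G(z)=0$. Otherwise $\ip{\nu}{u(\phi)}\le0$, and Lemma~\ref{lem:pair}(b) gives $|z-\bar p-\nu|\ge\ip{z-\bar p}{u}=w/m$. This is \eqref{eq:need}.

\emph{Case 2: $z=0$.} The vector $u_0=u(\phi_0)$ is the limit of the directions $b(\phi)/|b(\phi)|$ from the first phase. Hence $\ip{\nu}{u_0}\le0$ and $\ip{\bar p}{u_0}\le h(u_0)=\ip{p_0}{u_0}=-1/m$. So $|\bar p+\nu|\ge1/m$, while $G(0)=1$.

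\emph{Case 3: $z=\lambda b(\phi)$ with $0<\lambda<1$ and $\phi<\phi_0$.} By Lemma~\ref{lem:pair}(c), $\ip{z}{ie^{im\tau}}\le0$, whereas $\ip{\bar p}{ie^{im\tau}}=v/q$. Thus $v\le q|z-\bar p|$ and $G(z)\le m^2|z-\bar p|^2$. If $\phi>0$, then $z$ is interior and $\nu=0$. If $\phi=0$, then $\nu$ is a nonnegative multiple of $ib_*$. Since $\arg p(\tau_*)-\arg b_*\in(0,\pi)$, we have $\ip{\bar p-z}{\nu}\ge0$. So $|z-\bar p-\nu|\ge|z-\bar p|$, and \eqref{eq:need} holds.

Hence $F\in\PL(1,1/\kappa)$. Since $p_0\in\partial h(0)$, condition \eqref{eq:opt} with $z=0$ gives
\begin{equation}\label{eq:corner}
F(x)=\tfrac14+\tfrac12|x|^2\quad\text{and}\quad\nabla F(x)=x\qquad\text{for } x\in K:=\tfrac12p_0+N_Z(0).
\end{equation}
At $x=p_0/2$ we obtain $w_0=1$ and $v_0=v(\tau_0)$, so $\varrho(x)=\varrho$. There $\ip{\nabla F(x)}{x-b_*}=S_\kappa(\phi_0)|\nabla F(x)|^2$, as required.
\end{proof}

The bound has an elementary form whenever the second phase is absent.

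\begin{corollary}\label{cor:closed}
Let $\gamma(\phi)=e^{iq\phi}(\cos\phi-\frac iq\sin\phi)$. For $\kappa\in(1,7]$ and $\phi_0\in(0,\pi/2)$,
\[
S_\kappa(\phi_0)\ge\frac{1-|\gamma(\phi_0)-1|^2}{|\gamma(\phi_0)|^2},
\]
with equality if $j_0\le\arctan m$.
\end{corollary}
\begin{proof}
We have $\gamma(\phi_0)=e^{i\Theta(\phi_0)}|p_0|/v(\tau_0)$. If $\phi_1=0$, then \eqref{eq:argb} gives $b_*/p_0=1-e^{i\Theta(\phi_0)}v(\tau_0)/|p_0|$. Hence $S_\kappa(\phi_0)=2\re(1/\gamma(\phi_0))-1$, which is the stated value.

In general, use the formulas of the first phase on all of $[0,\phi_0]$. The resulting curve satisfies Lemma~\ref{lem:pair}(a), (b) and (d), and it stays off $\mathcal A$ by \eqref{eq:argb}. The proof of Theorem~\ref{thm:sharp}(a) with $o\equiv p_0$ then gives \eqref{eq:main} with the stated value in place of $S_\kappa(\phi_0)$. Apply this to the function of Theorem~\ref{thm:sharp}(b).
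\end{proof}

\subsection{The Threshold}
Define
\begin{equation}\label{eq:kstar}
\kappa^*=\inf\{\kappa\in(1,7]:\ S_\kappa(\phi_0)\le0\text{ for some }\phi_0\in(0,\pi/2)\}.
\end{equation}
This involves only elementary functions and the scalar equation \eqref{eq:ode}. Proposition~\ref{prop:num} below, which relies only on Corollary~\ref{cor:closed}, shows that $5.63<\kappa^*<5.64$.

\begin{theorem}\label{thm:threshold}
\begin{enumerate}[label=(\alph*)]
\item Let $f\in\PL(L,\mu)$ have a unique minimizer $x^*$, and let $\kappa<\kappa^*$. With $\theta=(\kappa^*-\kappa)/(\kappa^*-1)$, we have for all $x$
\begin{equation}\label{eq:rsi}
\ip{\nabla f(x)}{x-x^*}\ge\frac\theta L\|\nabla f(x)\|^2\ge\frac{\theta\mu^2}{L}\|x-x^*\|^2 .
\end{equation}
\item For every $\kappa>\kappa^*$, there are a function $F\in\PL(1,1/\kappa)$ on $\R^2$ with unique minimizer $(0,1)$, and constants $\rho>0$ and $r\in(0,1)$, such that
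\begin{equation}\label{eq:trap}
F(z)=F(0)+\rho z_1+\tfrac12\|z\|^2\qquad\text{for }\|z\|\le r .
\end{equation}
In particular, RSI fails for $F$.
\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{Proof of Part (a)}: Let $g=\nabla f(x)\ne0$ and $0<\theta'<\theta$. By Lemma~\ref{lem:transform}, $f_{-\theta'/L}$ lies in a class with condition number $(\kappa-\theta')/(1-\theta')<\kappa^*$. Relax both constants slightly, keeping their ratio below $\kappa^*$. Theorem~\ref{thm:sharp}(a) at the point $x-\theta'g/L$ gives $\ip{g}{x-\theta'g/L-x^*}>0$. Letting $\theta'\uparrow\theta$ proves the first inequality. The second follows from Lemma~\ref{lem:flow}.

\textbf{Proof of Part (b)}: The classes grow with $\kappa$, so we may assume $\kappa\le7$. By \eqref{eq:kstar} and Theorem~\ref{thm:sharp}(b), some function with a unique minimizer and condition number less than $\kappa$ has a point with $g\ne0$ and $\ip{g}{x-x^*}\le0$. Lemma~\ref{lem:transform} with a small $t<0$ makes this inner product negative while keeping the condition number below $\kappa$. Relax both constants until their ratio is $\kappa$. Theorem~\ref{thm:sharp}(a) then shows that $S_\kappa(\phi_0)<0$ for some $\phi_0$.

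Take the corresponding extremal function $F$. The set $Z$ has an angle less than $\pi$ at $0$, so the set $K$ in \eqref{eq:corner} is a translated convex cone with nonempty interior. On $K$ we have $\ip{\nabla F(x)}{x-b_*}=\ip{x}{x-b_*}$. This is negative near $p_0/2$ and positive far away, so it vanishes at some interior point $x_0$. Since $F(x_0)>0$, the orthogonal vectors $\nabla F(x_0)$ and $b_*-x_0$ are nonzero. Move the origin to $x_0$, take these vectors as the coordinate directions, and rescale.
\end{proof}

\section{Application to Subgradient Methods}\label{sec:app}
We first settle the statement of \cite{xia} about sums, in the favorable case of a common unique minimizer.

\begin{corollary}
If the functions $f_i\in\PL(L_i,\mu_i)$ have the same unique minimizer and $L_i/\mu_i<\kappa^*$ for all $i$, then $\sum_if_i$ is PL. For every $\kappa>\kappa^*$, there are two functions in $\PL(1,1/\kappa)$ with the same unique minimizer whose sum has a strict local minimum that is not global.
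\end{corollary}
\begin{proof}
Adding the inequalities \eqref{eq:rsi} shows that $f=\sum_if_i$ satisfies $\|\nabla f(x)\|\ge\nu\|x-x^*\|$ for some $\nu>0$. Also $f(x)\le\frac12\sum_iL_i\|x-x^*\|^2$, so $f$ is PL. For the second claim, \eqref{eq:trap} gives $F(z_1,z_2)+F(-z_1,z_2)=2F(0)+\|z\|^2$ near $0$, and $F(0)>0$.
\end{proof}

\subsection{Convergence Below the Threshold}
Under the hypotheses of Theorem~\ref{thm:threshold}(a), put $\nu=\theta\mu^2/L$. Expanding the square gives
\begin{equation}\label{eq:contract}
\|x-\eta\nabla f(x)-x^*\|^2\le(1-\eta\nu)\|x-x^*\|^2\qquad\text{for } 0\le\eta\le\theta/L .
\end{equation}
So projected gradient descent with step $\theta/L$ converges linearly on every closed convex set containing $x^*$, at a rate independent of the dimension. For UDPSG with $n\ge2$ agents, we use the following assumptions.

\begin{assumption}\label{asp:basic}
The set $\mathcal X$ is compact and convex and contains the initial points. The matrices $A(k)$ are row-stochastic with $\inf_{i,k}A_{ii}(k)>0$. The step sizes are positive, with $\alpha_k=O(1/k)$ and $\sum_k\alpha_k=\infty$.
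\end{assumption}

\begin{assumption}\label{asp:net}
For $k\ge1$, the matrix $A(k)$ is irreducible and its positive entries are at least $\beta k^{-\lambda/(n-1)}$, where $\beta>0$ and $0<\lambda<1$. There are stochastic row vectors with $\pi(k)=\pi(k+1)A(k)$ and $\pi_i(k+1)/A_{ii}(k)\to1/n$ for all $i$.
\end{assumption}

\begin{remark}
The first sentence of Assumption~\ref{asp:net} follows from Assumption~1 of \cite{xia}. The second is the balance property that \cite{xia} derives from its Assumption~2. It holds, for example, for doubly stochastic matrices that tend to $I$. We assume it directly because those two assumptions of \cite{xia} cannot hold together for $n\ge2$. Indeed, the second requires the diagonal entries of $A(k+N-1)\cdots A(k)$ to be at least $1-\omega_k$, with $\sum_k\omega_k<\infty$. For large $k$, all diagonal entries of $A(k+jN-1)\cdots A(k)$ then exceed $2/3$ for every $j$. This excludes the rank one limit that the first implies.
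\end{remark}

\begin{theorem}\label{thm:conv}
Let Assumption~\ref{asp:basic} hold and let $x^*\in\mathcal X$. The iterates \eqref{eq:udpsg} converge to $x^*$ in each of the following cases.
\begin{enumerate}[label=(\alph*)]
\item Each $f_i$ lies in $\PL(L,\mu)$ with $\kappa<\kappa^*$ and has the unique minimizer $x^*$.
\item Each $f_i$ has a Lipschitz gradient, the sum $f=\sum_if_i$ lies in $\PL(L,\mu)$ with $\kappa<\kappa^*$ and has the unique minimizer $x^*$, and Assumption~\ref{asp:net} holds.
\end{enumerate}
\end{theorem}
\begin{proof}
We use the standard fact that a nonnegative sequence with $y_{k+1}\le(1-\epsilon_k)y_k+o(\epsilon_k)$, $0<\epsilon_k\le1$ and $\sum_k\epsilon_k=\infty$ tends to zero.

\textbf{Proof of Part (a)}: Let $M_k=\max_i\|x_{i,k}-x^*\|$. Since the projection is nonexpansive,
\[
\|x_{i,k+1}-x^*\|\le A_{ii}(k)\Big\|x_{i,k}-\frac{\alpha_k}{A_{ii}(k)^2}\nabla f_i(x_{i,k})-x^*\Big\|+(1-A_{ii}(k))M_k .
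\]
For large $k$, \eqref{eq:contract} gives $M_{k+1}\le(1-\nu\alpha_k/2)M_k$. Hence $M_k\to0$.

\textbf{Proof of Part (b)}: The gradients are bounded on $\mathcal X$, so $x_{i,k+1}=\sum_jA_{ij}(k)x_{j,k}+O(1/k)$. A product of $n-1$ irreducible matrices with positive diagonals is positive, because each factor enlarges the support of every row until it is full. The entries of $A(k+n-2)\cdots A(k)$ are therefore at least $\beta'k^{-\lambda}$ for some $\beta'>0$. The diameter $D_k=\max_{i,j}\|x_{i,k}-x_{j,k}\|$ thus satisfies
\[
D_{k+n-1}\le(1-\beta'k^{-\lambda})D_k+O(1/k),
\]
and so $D_k\to0$. Let $V_k=\sum_i\pi_i(k)\|x_{i,k}-x^*\|^2$. Nonexpansiveness, Jensen's inequality, the balance property and \eqref{eq:rsi} give
\[
V_{k+1}\le V_k-\frac{2\alpha_k}{n}\ip{\nabla f(x_{1,k})}{x_{1,k}-x^*}+o(\alpha_k)\le\Big(1-\frac{2\nu\alpha_k}{n}\Big)V_k+o(\alpha_k).
\]
Hence $V_k\to0$, and together with $D_k\to0$ this proves the claim.
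\end{proof}

\subsection{A Lower Bound Above the Threshold}
A \emph{feasible algorithm} makes adaptive, possibly randomized queries at points of $\mathcal X$ and outputs a point of $\mathcal X$. Each query returns the value and the gradient of the objective. UDPSG is a feasible algorithm. The restriction matters, since unconstrained gradient descent solves the instances below at a linear rate.

\begin{theorem}\label{thm:lower}
For every $\kappa>\kappa^*$ there is $\epsilon>0$ such that the following holds for all large $d$, with $\mathcal X=[-1,1]^d$. There is a family of functions $f_\sigma\in\PL(1,1/\kappa)$ on $\R^d$, each with a unique minimizer, which lies in $[-\frac12,\frac12]^d$, such that:
\begin{enumerate}[label=(\alph*)]
\item If all agents hold the same $f_\sigma$ and start at $0$, then the iterates \eqref{eq:udpsg} satisfy $f_\sigma(x_{i,k})\ge\epsilon d$ for all $i$ and $k$. This holds for all step sizes and all stochastic matrices with positive diagonals.
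\item For every feasible algorithm with at most $T$ queries, there is a $\sigma$ for which the output $\hat x$ satisfies $f_\sigma(\hat x)\ge\epsilon d$ with probability at least $1-2(T+1)e^{-\epsilon d}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $F$, $\rho$ and $r$ from Theorem~\ref{thm:threshold}(b). Put $R=\sqrt{d-1}/2$, and let $d$ be so large that $R\ge2/r$. For $\sigma\in\{\pm1\}^{d-1}$, let $a_\sigma=(0,\sigma)/\sqrt{d-1}$ and
\[
f_\sigma(x)=R^2F\Big(\frac{x_1}{R},\frac{\ip{a_\sigma}{x}}{R}\Big)+\frac12\big(\|x\|^2-x_1^2-\ip{a_\sigma}{x}^2\big).
\]
The two terms act on orthogonal subspaces, so $f_\sigma\in\PL(1,1/\kappa)$. Its unique minimizer is $Ra_\sigma=(0,\sigma/2)$.

Call $x\in\mathcal X$ \emph{blind} if $|\ip{a_\sigma}{x}|<rR/2$. By \eqref{eq:trap}, near a blind point $f_\sigma$ coincides with
\[
f_0(x)=R^2F(0)+R\rho x_1+\tfrac12\|x\|^2,
\]
which does not depend on $\sigma$. At a blind point we also have $f_\sigma(x)\ge R^2\min_{\|z\|\le r}F(z)\ge\epsilon d$, provided $\epsilon$ is small.

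\textbf{Proof of Part (a)}: The points of $\mathcal X$ on the first coordinate axis are blind, and the gradient there is parallel to that axis. Averaging and projection onto $\mathcal X$ preserve the axis, so the iterates never leave it.

\textbf{Proof of Part (b)}: Draw $\sigma$ uniformly. By Hoeffding's inequality, a fixed $x\in\mathcal X$ fails to be blind with probability at most $2e^{-r^2(d-1)/32}$. This is at most $2e^{-\epsilon d}$ for small $\epsilon$. Fix the random seed of the algorithm and run it on $f_0$. Its queries and its output do not depend on $\sigma$, so all of them are blind with probability at least $1-2(T+1)e^{-\epsilon d}$. In that event, the run on $f_\sigma$ is identical. Averaging over the seed and choosing the worst $\sigma$ proves the claim.
\end{proof}

Since $f_\sigma\le9d/8$ on $\mathcal X$, the error in Theorem~\ref{thm:lower} is a constant fraction of the range of the objective.

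\begin{remark}
If the minimizer is not unique and $\mathcal X$ only contains some minimizer, hardness starts at every $\kappa>1$. Let $\chi$ be a smooth function on $\R^2$ supported within distance $1/2$ of $(0,1)$, with $\chi(0,1)=1$. Put $y(x)=x_1+2-2\chi(x_1/R,\ip{a_\sigma}{x}/R)$. Then $\|\nabla y\|=1+O(1/R)$ and $\|y\nabla^2y\|=O(1/R)$, so $y^2/2$ has condition number $1+O(1/R)$. It vanishes at $Ra_\sigma\in\mathcal X$. Wherever $|\ip{a_\sigma}{x}|<R/2$, it equals $(x_1+2)^2/2$, which is at least $1/2$ on $\mathcal X$. The proof above then applies, with error $1/2$ in place of $\epsilon d$.
\end{remark}

\section{Numerical Evaluation}\label{sec:num}
The leading digits of $\kappa^*$ can be certified without integrating \eqref{eq:ode}.

\begin{proposition}\label{prop:num}
The constant in \eqref{eq:kstar} satisfies $5.632<\kappa^*<5.640$.
\end{proposition}
\begin{proof}
For the upper bound, take $q=1.822$ and $\phi_0=1.37$, so that $\kappa=2q^2-1=5.639368$. Then $j_0=0.9855\ldots$ is less than $\arctan m=0.9898\ldots$, so Corollary~\ref{cor:closed} holds with equality. We have $\gamma(\phi_0)=0.16420\ldots+i\,0.54960\ldots$, and hence $|\gamma(\phi_0)-1|^2>1.0005$. Thus $S_\kappa(\phi_0)<0$.

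For the lower bound, note that $2(1.821)^2-1>5.632$. By Corollary~\ref{cor:closed}, it suffices to show that $|\gamma-1|<1$ on $[0,\pi/2]$ whenever $1<q\le1.821$. Write $(\gamma-1)e^{-iq\phi}=X+iY$. Then
\[
X=\cos\phi-\cos q\phi\ge0,\qquad Y=\sin q\phi-\frac{\sin\phi}{q},\qquad \frac{d}{d\phi}|\gamma-1|^2=\frac{2m^2}{q}\,Y\cos\phi .
\]
At a maximum of $|\gamma-1|$, either $Y=0$, or $\phi=\pi/2$ and $Y>0$. In the latter case $X^2+Y^2<\cos^2q\phi+\sin^2q\phi=1$. It remains to show that $X<1$.

Since $X$ increases with $q$, we may take $q=1.821$. For $\phi\le1.2$, we have $X\le(q-1)\phi<1$. On $[1.2,\pi/2]$, we have $\cos q\phi<-1/2$ and so $X''<-1$. Since $X(1.41)<0.99986$ and $|X'(1.41)|<0.002$, it follows that $X\le X(1.41)+X'(1.41)^2/2<1$ on that interval.
\end{proof}

\section{Conclusion}\label{sec:concl}
For smooth PL functions with a unique minimizer and $1<\varrho<\kappa\le7$, we have found the exact worst case of $\ip{\nabla f(x)}{x-x^*}$, together with planar functions that attain it. The worst case changes sign at $\kappa^*=5.63\ldots$. When the minimizer is feasible, the PL convergence statements of \cite{xia} hold below this constant under the assumptions of Theorem~\ref{thm:conv}. Above it, no choice of weights or step sizes restores them, and every feasible algorithm needs exponentially many queries on the cube. We have not found a closed form for $\kappa^*$. The behavior of the algorithms at $\kappa=\kappa^*$ and the sharp inequality for $\kappa>7$ remain open.

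\end{document}
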